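\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Lex}{\operatorname{Lex}}

\begin{document}

\title{Vertex Enumeration for Convex Hulls in High Dimensions\\ via the Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic task in computational geometry is to decide which points of a finite set are vertices of its convex hull. Let $S\subset\mathbb{R}^m$ have $n$ points and diameter $R$, let $\conv(S)$ have $K$ vertices, and let $\gamma_*R$ be the least distance from a vertex to the convex hull of the other vertices. Awasthi, Kalantari and Zhang showed that, given $\gamma\le\gamma_*$, the vertices can be found in $O(nK(m+\gamma^{-2}))$ operations. They gave similar bounds when only $K$ is known and when an approximate hull suffices. We give a short, self-contained proof of all three bounds. For each input point we make a fixed number of perceptron updates, reusing a known vertex whenever possible. No membership problem is solved, and the whole convergence analysis is the expansion of one square. The proof also removes a logarithmic factor from the bound for known $K$.
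\end{abstract}

\section{Introduction}

In this article we give a simple proof of the main theorem of \citet[Theorem 9]{akz} on computing the set $\overline S$ of vertices of $\conv(S)$, where $S$ consists of $n\ge2$ distinct points of $\mathbb{R}^m$. We first recall how this problem has been approached.

The output-sensitive method goes back to \citet{clarkson}, \citet{oss}, \citet{chan} and \citet{dula}. It keeps a set $\widehat S$ of known vertices and tests by linear programming whether a point $v\in S$ lies in $\conv(\widehat S)$. If not, a separating hyperplane leads to a new vertex. The \emph{All Vertex Triangle Algorithm} (AVTA) of \citet{akz} performs this test approximately, by the Triangle Algorithm of \citet{kalantari}, and speeds it up with a table of inner products. Its analysis quotes Kalantari's convergence theorem. \citet{kz} later gave a variant, AVTA$^+$, whose test is first reduced to a problem on a sphere and then analyzed through the recurrence $\delta'^2\le\delta^2/(1+\delta^2)$ for the error. \citet{fgs} interpreted the Triangle Algorithm as an inexact Frank--Wolfe method. Each of these routes to the theorem passes through a membership test with two possible outcomes, a step-size rule and a recurrence to be solved.

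Our observation is that the test can be dropped. We approximate $v$ within $\conv(S)$, where it certainly lies, and use $\widehat S$ only as a cache. This process cannot fail, so it needs neither a certificate of failure nor a stopping test. It can therefore be the plain perceptron, run for a fixed number of steps. The vertices are found as the cache misses.

The ingredients are not new. The perceptron estimate is due to \citet{novikoff}, and its use for approximating a point of a convex hull is explained by \citet[Remark 2.7]{bhr}. Running the perceptron on inner products alone goes back to \citet{abr}. Consulting a cache before optimizing a linear function is the principle of the lazy conditional gradient methods of \citet{bpz}. Lexicographic tie-breaking is standard. The table of inner products, the use of robustness and the geometric search for an unknown parameter are taken from \citet{akz}. Our contribution is the way these are combined, which we have not seen elsewhere. Table~\ref{tab} shows what it saves.

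\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & AVTA and AVTA$^+$ & This article\\
\hline
Update & projection onto a segment & $z\leftarrow z+w-v$\\
Convergence & nonlinear recurrence & $\|z\|^2$ grows by at most $R^2$\\
End of inner loop & distance test or separating witness & a counter\\
Outer loop & discard the point, or test it again & one pass over $S$\\
\hline
\end{tabular}
\caption{The components of the proofs.}\label{tab}
\end{table}

To state the bounds, write $d$ for Euclidean distance, $R$ for the diameter of $S$, $K=|\overline S|$, and
\[
\Gamma_*=\min_{v\in\overline S} d\big(v,\conv(\overline S\setminus\{v\})\big),\qquad \gamma_*=\Gamma_*/R\in(0,1].
\]
As in \citet{akz}, we count arithmetic operations and comparisons on real numbers. We prove the following.

(1) Given $0<\gamma\le\gamma_*$, one can find $\overline S$ in $O(nK(m+\gamma^{-2}))$ operations.

(2) Given only $K$, one can find $\overline S$ in $O(nK(m+\gamma_*^{-2}))$ operations. The original bound has a further factor $\log\gamma_*^{-1}$.

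(3) Given $t\in(0,1)$, one can find vertices whose convex hull is within $tR$ of every point of $\conv(S)$ in $O(nK^{(t)}(m+t^{-2}))$ operations, where $K^{(t)}$ is the number of vertices returned.

Section~\ref{review} proves two classical facts, and Section~\ref{avpa} gives the algorithm and completes the proof of (1)--(3). Since the original theorem names AVTA, Section~\ref{avta} adds a direct proof of the original bounds for that algorithm. It is not needed for (1)--(3).

\section{Review of Two Classical Facts}\label{review}

The first fact is Novikoff's estimate.

\begin{lemma}\label{perceptron}
Let $v,w_1,\dots,w_T\in S$, and put $z_0=0$ and $z_k=z_{k-1}+w_k-v$. If $z_{k-1}\cdot w_k\le z_{k-1}\cdot v$ for every $k$, then the average of $w_1,\dots,w_T$ is within $R/\sqrt T$ of $v$.
\end{lemma}

\begin{proof}
We have
\[
\|z_k\|^2=\|z_{k-1}\|^2+2z_{k-1}\cdot(w_k-v)+\|w_k-v\|^2\le\|z_{k-1}\|^2+R^2 .
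\]
Hence $\|z_T\|\le R\sqrt T$. The average is $v+z_T/T$.
\end{proof}

The second fact produces vertices. For $z\in\mathbb{R}^m$, possibly zero, let $\Lex(z)$ be the point $x\in S$ for which $(z\cdot x,x_1,\dots,x_m)$ is lexicographically smallest. One sweep through $S$ finds it in $O(nm)$ operations.

\begin{lemma}\label{lex}
The point $w=\Lex(z)$ is a vertex of $\conv(S)$, and $z\cdot w\le z\cdot v$ for all $v\in S$.
\end{lemma}

\begin{proof}
The inequality holds by definition. For $x\in S\setminus\{w\}$, the first nonzero entry of $(z\cdot(x-w),\,x-w)$ is positive. No convex combination of such vectors is zero, so $w\notin\conv(S\setminus\{w\})$.
\end{proof}

\section{All Vertex Perceptron Algorithm (AVPA)}\label{avpa}

The algorithm builds the sequence of Lemma~\ref{perceptron} for every $v\in S$. It takes each term from the known vertices if it can, and from Lemma~\ref{lex} otherwise.

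\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
{\bf AVPA ($S$, integer $T\ge1$)}
\begin{itemize}
\item {\bf Step 0.} Set $\widehat S=\emptyset$.
\item {\bf Step 1.} For each $v\in S$, set $z=0$ and perform the following \emph{iteration} $T$ times.
\begin{itemize}
\item[(a)] If no $w\in\widehat S$ satisfies $z\cdot w\le z\cdot v$, insert $\Lex(z)$ into $\widehat S$.
\item[(b)] Choose any $w\in\widehat S$ with $z\cdot w\le z\cdot v$, and set $z\leftarrow z+w-v$.
\end{itemize}
\item {\bf Step 2.} Output $\widehat S$.
\end{itemize}
\end{minipage}}
\end{center}

\begin{prop}\label{correct}
Every insertion adds a new vertex of $\conv(S)$, and the choice in (b) is always possible. After Step 1,
\begin{equation}\label{approx}
d(p,\conv(\widehat S))\le R/\sqrt T\qquad\text{for all }p\in\conv(S).
\end{equation}
If $T>\gamma_*^{-2}$, then $\widehat S=\overline S$.
\end{prop}

\begin{proof}
By Lemma~\ref{lex}, an inserted point is a vertex and satisfies the inequality that all earlier members of $\widehat S$ fail. So it is new and can be chosen in (b). Lemma~\ref{perceptron} gives (\ref{approx}) for $p\in S$. The points within $R/\sqrt T$ of a convex set form a convex set, so (\ref{approx}) holds on $\conv(S)$. Finally, a vertex missing from $\widehat S$ is at distance at least $\gamma_*R$ from $\conv(\widehat S)$, which contradicts (\ref{approx}) if $T>\gamma_*^{-2}$.
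\end{proof}

\begin{prop}\label{cost}
Let $N$ be the final size of $\widehat S$. After $O(nm)$ operations of preprocessing, AVPA can be carried out with $O(nm)$ operations per insertion and $O(N)$ further operations per iteration.
\end{prop}

\begin{proof}
At the outset, tabulate $x\cdot x$ for all $x\in S$. When $w$ is inserted, tabulate $w\cdot x$ for all $x\in S$. Each of these costs $O(nm)$.

While treating $v$, do not store the coordinates of $z$. Store the number $a_w$ of times each $w\in\widehat S$ has been chosen for $v$, and the values $z\cdot x$ for $x\in\widehat S\cup\{v\}$. These $O(N)$ numbers start at zero, and they decide the tests in (a) and (b). The update in (b) adds $1$ to $a_w$ and adds $w\cdot x-v\cdot x$ to each stored $z\cdot x$. Both products are in the table, the first because $w\in\widehat S$ and the second because $x\in\widehat S$ or $x=v$. This takes $O(N)$ operations.

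For an insertion, form $z=\sum_{w\in\widehat S}a_w(w-v)$ and compute $\Lex(z)$ and $z\cdot\Lex(z)$. Since $N\le n$, this takes $O(nm)$ operations.
\end{proof}

We can now prove the theorem of \citet{akz}, with the logarithm removed from part (2).

\begin{thm}\label{main}
Let $S\subset\mathbb{R}^m$ have $n$ points and diameter $R$, and let $\overline S$ be the set of the $K$ vertices of $\conv(S)$.

(1) Given $0<\gamma\le\gamma_*$, the set $\overline S$ can be computed in $O(nK(m+\gamma^{-2}))$ operations.

(2) Given only $K$, the set $\overline S$ can be computed in $O(nK(m+\gamma_*^{-2}))$ operations.

(3) Given $t\in(0,1)$, a set $\overline S^t\subseteq\overline S$ with $d(p,\conv(\overline S^t))\le tR$ for all $p\in\conv(S)$ can be computed in $O(nK^{(t)}(m+t^{-2}))$ operations, where $K^{(t)}=|\overline S^t|$.
\end{thm}

\begin{proof}
AVPA makes $N$ insertions and $nT$ iterations, so by Proposition~\ref{cost} it takes $O(nN(m+T))$ operations. By Proposition~\ref{correct}, the choice $T=\lfloor\gamma^{-2}\rfloor+1$ proves (1), and $T=\lceil t^{-2}\rceil$ proves (3).

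For (2), repeat Step 1 with $T=1,2,4,\dots$ until $|\widehat S|=K$, keeping $\widehat S$ and the table between passes. Neither proposition needs $\widehat S$ to be empty at the start of a pass. The process ends at the latest with the first $T>\gamma_*^{-2}$, which is at most $2\gamma_*^{-2}$. In all there are $K$ insertions and fewer than $4n\gamma_*^{-2}$ iterations, and Proposition~\ref{cost} gives the bound.
\end{proof}

\begin{remark}
AVPA needs no randomness, no general position assumption and no knowledge of $R$. Once $T$ is fixed it performs no division, so on integer input it runs exactly in the integers.
\end{remark}

\section{The Bounds for AVTA}\label{avta}

The accounting of Proposition~\ref{cost} also applies to AVTA, which we now recall. It has a parameter $t\in(0,1]$. Initially $\widehat S$ holds a point of $S$ farthest from an arbitrary point of $S$. As long as some $v\in S\setminus\widehat S$ has not been discarded, AVTA selects such a $v$ and runs the following \emph{test}. The selection rule plays no role below.

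\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
{\bf Test of $v$ in AVTA ($S$, $t$)}
\begin{itemize}
\item {\bf Step 0.} Let $p$ be a point of $\widehat S$ nearest to $v$. If the preceding test was also of $v$, its final $p$ may be used instead.
\item {\bf Step 1.} While $d(p,v)>tR/2$ and some $w\in\widehat S$ has $d(w,v)\le d(w,p)$, move $p$ to the point of the segment $pw$ nearest to $v$.
\item {\bf Step 2.} If $d(p,v)\le tR/2$, mark $v$ as discarded. Otherwise let $S'$ be the set of maximizers of $(v-p)\cdot x$ over $S\setminus\widehat S$, and insert into $\widehat S$ a point of $S'$ farthest from an arbitrary point of $S'$.
\end{itemize}
\end{minipage}}
\end{center}

Here $S$ always means the full input, so discarded points take part in the maximization. Example~\ref{ex} shows that this reading is necessary.

\begin{thm}\label{avtathm}
AVTA returns a set $\widehat S\subseteq\overline S$ whose convex hull is within $tR/2$ of every point of $\conv(S)$. It takes $O(nN(m+t^{-2}))$ operations, where $N=|\widehat S|$.
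\end{thm}

\begin{proof}
Squared distance is strictly convex, so a point of a finite set farthest from a given point is a vertex of the hull of that set. In particular the initial point is a vertex. At an insertion, every $w\in\widehat S$ is closer to $p$ than to $v$, so $(v-p)\cdot w<(v-p)\cdot v$. Thus $S'$ is the set of maximizers over all of $S$, $\conv(S')$ is a face, and the inserted point is a new vertex. Every test discards a point or inserts one, so there are at most $2n$ tests. At the end all of $S$, and hence all of $\conv(S)$, is within $tR/2$ of $\conv(\widehat S)$.

Let $\delta$ and $\delta'$ be the values of $d(p,v)$ before and after a move. The condition on $w$ says $2(p-v)\cdot(w-p)\le-\delta^2$. With $\alpha=\delta^2/(2R^2)\in[0,1]$, the usual Frank--Wolfe calculation gives Kalantari's estimate
\[
\delta'^2\le\|p-v+\alpha(w-p)\|^2\le\delta^2-\alpha\delta^2+\alpha^2R^2=\delta^2\Big(1-\frac{\delta^2}{4R^2}\Big).
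\]
So either $\delta'=0$ or $R^2/\delta'^2\ge R^2/\delta^2+1/4$. Moves occur only while $1\le R^2/\delta^2<4/t^2$, so a test makes at most $16/t^2$ of them.

Keep the table of Proposition~\ref{cost}. Represent $p$ by its convex coefficients over $\widehat S$, together with $p\cdot p$ and $p\cdot x$ for $x\in\widehat S\cup\{v\}$. These give each squared distance, and the step size $\min\{1,(v-p)\cdot(w-p)/\|w-p\|^2\}$, in $O(1)$ operations. By bilinearity they are initialized and updated from the table in $O(N)$ operations. The coordinates of $p$ are formed only for an insertion, which costs $O(nm)$. The total is $O(nNt^{-2}+nmN)$.
\end{proof}

Theorem~\ref{avtathm} contains part (3) for AVTA. Taking $t=\gamma$ gives part (1), since a missing vertex would be at distance at least $\gamma_*R>tR/2$ from $\conv(\widehat S)$. Trying $t=1/2,1/4,\dots$ until $K$ vertices appear takes $O(\log(2/\gamma_*))$ runs, all with $t\ge\gamma_*/2$. This is the original form of part (2).

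\begin{remark}
AVTA refers to $R$. If $R$ is not supplied, use in its place the farthest distance $r$ found at initialization. Since $R/2\le r\le R$, the proof holds with $64/t^2$ in place of $16/t^2$.
\end{remark}

\begin{example}\label{ex}
The pseudocode of \citet{akz} deletes discarded points from $S$. Taken literally, this can produce a non-vertex in part (3). Let $S$ consist of
\[
a=(0,0),\quad b=(130,0),\quad u=(1,50),\quad v=(9,50),\quad u'=(10,50),
\]
and choose $t\approx0.73$ so that $tR/2=50.5$. Start with $\widehat S=\{b\}$ and test $a,u,u',v$ in this order. The first test inserts $a$. The second discards $u$ at $p=a$. The third discards $u'$ after one move, from $a$ to $(10,0)$. In the fourth, $p=a$, $d(a,v)>50.5$ and $d(b,v)>d(b,a)$, so an insertion follows. If $u$ and $u'$ have been deleted, the only candidate is $v$, which lies between them.
\end{example}

\section{Conclusion}

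The bounds of Awasthi, Kalantari and Zhang follow from the perceptron estimate and a count of two kinds of events: $nT$ iterations costing $O(N)$ each, and $N$ cache misses costing $O(nm)$ each. We have not revisited their further results on perturbed input and random projections, and we make no claim about the relative speed of AVPA and AVTA in practice.

\end{document}
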